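\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\begin{document}

\title{A Spectral Connectivity--Information Freshness Tradeoff for Gossip Networks With Symmetric Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that are updated uniformly by a source and gossip over Poisson links whose rates are symmetric but otherwise arbitrary. We ask how far the Laplacian eigenvalues $0=\mu_1\le\dots\le\mu_n$ determine the version age, averaged over the nodes. We prove an upper bound in terms of these eigenvalues alone, with an absolute constant. For push gossip on a connected regular graph of any degree, we show that the age is $O(\sum_i\min\{1,1/(i\sqrt{\mu_i})\})$. This expression has the correct order on grids, generalized rings and hypercubes, and is within a factor $O(\log n)$ of the age whenever the graph is vertex- and edge-transitive. We then find the range of the age over networks with the spectrum of a $d$-dimensional grid, $\mu_i=\Theta((i/n)^{2/d})$ for $i\ge2$. For $d>2$, the extremes are $\log n$ and $n^{1/(d+1)}$. For $0<d<2$, they are $n^{1-d/2}$ and, up to a logarithmic factor, $n^{4/(d^2+2d+4)}$. In general, knowing the eigenvalues up to constant factors determines the age within a factor $O(n^{1/3})$, and the exponent $\frac13$ is optimal. The main tool is an inequality for first passage percolation with exponential delays, which bounds the Dirichlet energies of all Lipschitz functions at once by the weight of a minimum spanning tree, in expectation.
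\end{abstract}

\section{Introduction}\label{sec1}
Sensor fields, vehicle fleets and replicated databases need to track a changing source without central coordination. Gossip is a simple way to do so, and its performance can be measured by the age of information \cite{kaul} or by the version age \cite{yates}, which counts the updates that a node has missed. A basic design question is how the connectivity of the network controls this age.

Yates \cite{yates} gives a recursion over subsets of nodes for the expected version age, and obtains $\Theta(\log n)$ for the fully-connected network. \cite{buyukates} proves an $O(\sqrt n)$ bound for the ring. Srivastava and Ulukus \cite{su} propose a general tradeoff between connectivity and freshness. They insert edge-isoperimetric inequalities into the recursion to treat two-dimensional grids, generalized rings and hypercubes, and conjecture $O(n^{1/(d+1)})$ for the $d$-dimensional grid. Each topology requires its own extremal problem. \cite{maranzatto} studies random and bipartite graphs. Maranzatto and Michelen \cite{mm} identify the age with a first passage time. They prove the grid conjecture, obtain $O(\log n)$ for the hypercube, and determine the age from the growth of balls when degrees are bounded. Their general upper bound loses a factor of the maximum degree.

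For other gossip tasks, the usual measure of connectivity is the Laplacian spectrum. The spectral gap governs gossip averaging \cite{boyd}, and the related conductance bounds the time to spread one rumor \cite{chierichetti}. For graph distances, bounds by eigenvalues are classical \cite{alon,cgy}, but they do not account for the time spent waiting on slow links. For first passage times, \cite{lpp} gives a lower bound by effective resistance. The spectrum cannot be the whole story, since long links that leave diffusion on a lattice essentially unchanged can greatly accelerate an epidemic \cite{cd}.

In this paper, we determine how much the spectrum does say about freshness. We assume throughout that the rates are symmetric and that the source updates all nodes equally. Let $\bar v$ be the version age averaged over the nodes, with the source rates normalized to one. We obtain the following results:
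\begin{enumerate}
\item A general symmetric network (Theorem~\ref{thm2}): We bound $\bar v$ from above by an explicit function of the eigenvalues. In particular, with $s=\sum_i(1+n\mu_i)^{-1}$ and an absolute constant $C$,
\begin{align}
s\le\bar v\le C\,n^{1/3}s^{2/3}. \label{eq_intro}
\end{align}
The left inequality is a direct consequence of \cite{lpp}.
\item A connected regular graph of any degree (Theorem~\ref{thm3}): We show that $\bar v\le C\sum_i\min\{1,1/(i\sqrt{\mu_i})\}$. This gives the correct order for all four families considered in \cite{su}. For vertex- and edge-transitive graphs, we prove a converse within a factor $O(\log n)$.
\item A network with $\mu_i=\Theta((i/n)^{2/d})$ for $i\ge2$ (Theorem~\ref{thm4}): We find the least possible age up to a constant, and the greatest possible age up to a constant for $d>2$ and within a factor $O(\log n)$ for $d\le2$. The law $O(n^{1/(d+1)})$ holds for every such network when $d>2$. It fails when $d<2$: a network with the spectrum of a ring, up to constants, can have age $\Omega(n^{4/7}/\log n)$.
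\end{enumerate}

The upper bounds rest on an energy inequality for first passage percolation (Theorem~\ref{thm1}). To our knowledge, this inequality and the spectral upper bounds are new. We credit the ingredients taken from other areas where they are used.

\section{System Model and the Version Age Metric}\label{sec2}
A source creates new versions at the points of a rate $\lambda_e$ Poisson process. It sends its current version to each node of a set $\N$ of $n\ge2$ nodes at rate $\frac{\lambda}{n}$. Node $x$ sends its version to node $y$ at rate $\lambda_{xy}$, and a receiver keeps the newer of the two versions. All of these processes are independent Poisson processes. We assume that $\lambda_{xy}=\lambda_{yx}$, and call $\{x,y\}$ a link if this rate is positive. For disjoint sets, we write $\lambda(A,B)=\sum_{x\in A,y\in B}\lambda_{xy}$.

Let $X_x(t)$ be the number of versions by which node $x$ trails the source. For nonempty $S\subseteq\N$, let $v_S=\lim_{t\to\infty}\E[\min_{x\in S}X_x(t)]$. We write $v_x=v_{\{x\}}$ and $\bar v=\frac1n\sum_xv_x$. In a vertex-transitive network, $\bar v$ is the age of every node. We set $\lambda_e=\lambda=1$. The general case follows by dividing all gossip rates by $\lambda$ and multiplying all ages by $\frac{\lambda_e}{\lambda}$.

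The Laplacian $L$ is the symmetric matrix of the energy
\begin{align}
\En(f)=f^{\top}Lf=\sum_{\{x,y\}}\lambda_{xy}(f(x)-f(y))^2,\qquad f:\N\to\mathbb R.
\end{align}
Its eigenvalues are $0=\mu_1\le\dots\le\mu_n$. We define
\begin{align}
s=\sum_{i=1}^n\frac{1}{1+n\mu_i},
\end{align}
so that $1\le s\le n$. We use natural logarithms and the convention $1/0=\infty$. The letter $C$ denotes absolute constants that may change from line to line.

\paragraph{Description of a Regular Network:}
The links form a connected simple graph in which every node has degree $\Delta$, and every link has rate $\frac1\Delta$. The degree may depend on $n$ in any way.

\paragraph{Description of a Network of Spectral Dimension $d$:}
A family of networks has spectral dimension $d>0$ if there are constants $c_1,c_2>0$ such that
\begin{align}
c_1\left(\frac in\right)^{2/d}\le\mu_i\le c_2\left(\frac in\right)^{2/d},\qquad 2\le i\le n. \label{eq_dim}
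\end{align}
The wrapped-around $d$-dimensional grid is an example. The definition allows non-integer $d$, and requires no geometry or transitivity.

\section{The Recursive Equations and Lower Bounds}\label{sec3}
By \cite[Thm.~1]{yates}, every nonempty $S\subseteq\N$ satisfies
\begin{align}
v_S=\frac{1+\sum_{y\notin S}\lambda(S,\{y\})\,v_{S\cup\{y\}}}{\frac{|S|}{n}+\lambda(S,\N\setminus S)}. \label{eq_rec}
\end{align}
We solve this recursion by random distances. Give each link an exponential delay $\xi_{xy}$ of rate $\lambda_{xy}$, and join each node $y$ to the source with an exponential delay $\zeta_y$ of mean $n$, all independently. Put $\xi_{xy}=\infty$ if $\lambda_{xy}=0$. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$ within $\N$. The next lemma is the undirected form of \cite[Thm.~2]{mm}.

\begin{lemma}\label{lemma1}
For every node $x$, we have $v_x=\E[A_x]$, where $A_x=\min_y\{T(x,y)+\zeta_y\}$.
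\end{lemma}

\begin{Proof}
Let $u_S=\E[\min_{x\in S}A_x]$ be the expected distance from $S$ to the source. The links leaving $S$, including those to the source, have total rate equal to the denominator in \eqref{eq_rec}. Subtract the smallest of their delays from all of them. The distance falls by that amount, the far end of the minimizing link is now at distance zero from $S$, and the other delays are again independent exponentials with their original rates. Hence, $u_S$ satisfies \eqref{eq_rec}. The solution is unique by downward induction on $|S|$.
\end{Proof}

Let $B_r(x)$ be the set of nodes within $r$ hops of $x$. The following lower bounds are known in substance. The first follows from \cite{lpp}, and the other two use path counting as in \cite{mm}.

\begin{lemma}\label{lemma2}
Every symmetric network satisfies $\bar v\ge s$. If the total gossip rate of each node is at most $\Gamma\ge1$, then $v_x\ge\frac{1}{2\Gamma}\log\frac n2$. If it is at most $1$, then for every integer $r\ge0$,
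\begin{align}
v_x\ge\frac1{24}\min\left\{r+1,\frac{n}{|B_r(x)|}\right\}. \label{eq_hop}
\end{align}
\end{lemma}

\begin{Proof}
The theorem of \cite{lpp} states that, in a finite network with independent exponential delays, the expected passage time between two vertices is at least their effective resistance when the rates are used as conductances. The effective resistance from $x$ to the source is the $(x,x)$ entry of $(L+\frac1nI)^{-1}$. These entries have average $s$.

A fixed path of $r$ links has delay at most $t$ with probability at most $t^r/r!$ times the product of its rates. Summing over all paths from $x$ to the source gives $\mathbb P(A_x\le t)\le e^{\Gamma t}/n$, which proves the second claim.

For the third claim, let $t$ be $\frac1{12}$ of the minimum in \eqref{eq_hop}. Some path of $r+1$ links from $x$ has delay at most $t$ with probability at most $t^{r+1}/(r+1)!\le\frac e{12}$. Some $y\in B_r(x)$ has $\zeta_y\le t$ with probability at most $\frac1{12}$. If neither event occurs, then $A_x>t$.
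\end{Proof}

\section{An Energy Bound for Gossip Distances}\label{sec4}
In this section, we connect the random distance $T$ to the Laplacian. Let $\kappa(t)$ be the number of components of the graph on $\N$ formed by the links with $\xi_{xy}\le t$, and define
\begin{align}
w(h)=\frac1n\,\E\int_0^h(\kappa(t)-1)\,dt,\qquad h>0.
\end{align}
By Kruskal's algorithm, $nw(h)$ is the expected weight of a minimum spanning tree of $\N$ under the weights $\min\{\xi_{xy},h\}$. We first bound $w$. Sharper estimates for regular graphs are given in \cite{bfm}.

\begin{lemma}\label{lemma3}
Every symmetric network satisfies
\begin{align}
w(h)\le\frac8n\sum_{i=2}^n\min\left\{h,\frac1{\mu_i}\right\}. \label{eq_w}
\end{align}
In particular, $w(n)\le16s$. A regular network satisfies $w(h)\le6$ for all $h$.
\end{lemma}

\begin{Proof}
Let $q_k$ be the least total rate of links between different parts, over all partitions of $\N$ into $k$ nonempty parts. By memorylessness, the expected time for which $\kappa(t)=k$ is at most $1/q_k$. Hence, for every $k_0\ge1$,
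\begin{align}
nw(h)\le(k_0-1)h+\sum_{k=k_0+1}^n\frac{k-1}{q_k}. \label{eq_kruskal}
\end{align}
The normalized indicators of the $k$ parts are orthonormal, and their energies sum to at most twice the rate between parts. By Ky Fan's minimum principle, this sum is at least $\mu_1+\dots+\mu_k$. Thus, $q_k\ge\frac k4\mu_{\lfloor k/2\rfloor+1}$. Let $j\ge1$ be the number of eigenvalues below $1/h$, and take $k_0=2j-1$. Then, $nw(h)\le2(j-1)h+8\sum_{i>j}1/\mu_i$, which gives \eqref{eq_w}.

In a regular network, a part with $a\le\Delta$ nodes has at least $a(\Delta-a+1)\ge\Delta$ outgoing links, whose total rate is at least $1$. Fewer than $n/\Delta$ parts are larger than this. Hence, $q_k\ge k/4$ when $k\ge2n/\Delta$. Connectedness gives $q_k\ge(k-1)/\Delta$ for every $k$. Now, \eqref{eq_kruskal} with $k_0=1$ gives $nw(h)\le4n+2n$.
\end{Proof}

Fix $h>0$. We call a function $f$ \emph{admissible} if
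\begin{align}
|f(x)-f(y)|\le\min\{T(x,y),h\}\qquad\text{for all }x,y\in\N.
\end{align}
Let $\En^*(h)$ be the largest energy of an admissible function. Let $H(t)$ be the maximum, over admissible $f$, of the total rate of the links with $|f(x)-f(y)|>t$. Both quantities are random.

A slow link can carry a large difference of $f$, so every scale of differences can contribute to the energy. Bounding the scales separately would lose a logarithmic factor. Instead, we keep a tree that approximately carries all admissible functions. We show that a scale can contribute a large energy only if it also lets us shorten this tree. Charging links of all scales to one spanning tree is an idea from the analysis of light spanners \cite{cw}.

To have fresh randomness at each scale, we place on each link two independent Poisson processes $\Pi_{xy}$ and $\Pi'_{xy}$ on $(0,\infty)$, each of rate $\lambda_{xy}/2$. We let $\xi_{xy}$ be the first point of their union. Then, every admissible $f$ satisfies
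\begin{align}
|f(x)-f(y)|\le t\qquad\text{for every point }t\text{ of }\Pi_{xy}\text{ or }\Pi'_{xy}. \label{eq_point}
\end{align}
Let $\F_t$ be the $\sigma$-field generated by all of $\Pi'$ and by the points of $\Pi$ in $(0,t]$.

A \emph{tree} will mean a finite tree whose edges are real intervals, with its path metric. Its total length is denoted by $|\Theta|$. A \emph{$\delta$-sketch} is a tree $\Theta$ with a map $p:\N\to\Theta$ such that, for every admissible $f$, some $1$-Lipschitz function $g:\Theta\to\mathbb R$ satisfies $|f(x)-g(p(x))|\le\delta$ for all $x$.

\begin{lemma}\label{lemma4}
Let $\eta>0$, and let $(\Theta,p)$ be an $\F_{\eta/3}$-measurable $\eta$-sketch with $\E|\Theta|<\infty$. Then, there is an $\F_\eta$-measurable $10\eta$-sketch $(\Theta^+,p^+)$ with $|\Theta^+|\le|\Theta|$ and
\begin{align}
\eta^2\,\E[H(32\eta)]\le6150\,\E\big[|\Theta|-|\Theta^+|\big].
\end{align}
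\end{lemma}

\begin{Proof}
We condition on $\F_{\eta/3}$. If $\Theta$ has diameter at most $2\eta$, then all differences of admissible functions are at most $4\eta$. In this case, $H(32\eta)=0$ and we keep the sketch unchanged. Otherwise, we proceed in three steps.

\emph{Step 1: Trimming.} Let $\Theta'$ be the set of midpoints of simple paths of length $2\eta$ in $\Theta$; compare the trimming in \cite{epw}. This set is closed and has more than one point. It is a subtree, because the path between two of its points extends by $\eta$ beyond both ends.

Every point of $\Theta$ lies within $\eta$ of $\Theta'$. Indeed, if a point were farther than $\eta$ from its nearest point $z\in\Theta'$, then the points just after $z$ on the way to it would also be midpoints. Moreover, each leaf of $\Theta'$ has a path of length $\eta$ attached to it outside $\Theta'$, and these paths are disjoint. Hence, if $\Theta'$ has $b\ge2$ leaves, then
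\begin{align}
|\Theta'|\le|\Theta|-\eta b. \label{eq_trim}
\end{align}
We move each $p(x)$ to its nearest point in $\Theta'$, which makes $(\Theta',p)$ a $2\eta$-sketch. From here on, all distances are measured in $\Theta'$, and $g$ denotes a function on $\Theta'$ that this sketch provides for $f$.

\emph{Step 2: Shortening.} We keep a set $Z$ of marked points of $\Theta'$. Initially, it consists of the leaves and branch points, so $|Z|\le2b$. A point is \emph{free} if its distance from $Z$ exceeds $32\eta$. A link $\{x,y\}$ is \emph{useful} if $p(x)$ and $p(y)$ are more than $16\eta$ apart and at least one of them is free.

We scan the points of $\Pi$ in $(\frac\eta3,\frac{2\eta}3]$ in increasing order. Whenever a point falls on a link that is currently useful, we modify the current tree, which is initially $\Theta'$. Each modification deletes an open interval of $\Theta'$ of length $16\eta$ and adds a new edge, called a bridge. We maintain the following property: all deleted intervals and all ends of bridges lie within $16\eta$ of $Z$.

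Suppose that the link is $\{x,y\}$ and that $p(x)$ is free. Let $I$ be the closed ball of radius $16\eta$ around $p(x)$. It is a path, and all of its points are more than $16\eta$ from $Z$. Hence, it contains no branch point and no end of a bridge, and it is disjoint from the closures of the earlier deleted intervals. Let $z=p(y)$ if this point has not been deleted. Otherwise, let $z$ be the nearer end of the deleted interval containing it. In both cases, $z$ belongs to the current tree, lies outside $I$, and is within $8\eta$ of $p(y)$.

The path from $p(x)$ to $z$ in the current tree runs through one half of $I$. We delete the interior of that half, which separates $p(x)$ from $z$. We then join $p(x)$ to $z$ by a bridge of length $13\eta$, and add $p(x)$ and $p(y)$ to $Z$. The result is a tree that is shorter by $3\eta$, and the stated property is preserved. By \eqref{eq_point}, every admissible $f$ satisfies
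\begin{align}
|g(p(x))-g(z)|\le2\eta+\eta+2\eta+8\eta=13\eta.
\end{align}
Thus, $g$ stays $1$-Lipschitz when it is extended linearly along the bridge.

Let $\sigma$ be the number of modifications, and let $\Theta^+$ be the final tree. Define $p^+$ by moving each deleted $p(x)$ to the nearer end of its interval. This is a move of at most $8\eta$, so $(\Theta^+,p^+)$ is a $10\eta$-sketch. Together with \eqref{eq_trim}, we have
\begin{align}
|\Theta|-|\Theta^+|\ge\eta(b+3\sigma). \label{eq_gain}
\end{align}
Let $U$ be the total rate of the links that are useful at the end of the scan. The set of useful links only shrinks, and modifications occur at half of its total rate, over a window of length $\frac\eta3$. Therefore,
\begin{align}
\frac\eta6\,\E[U]\le\E[\sigma]. \label{eq_U}
\end{align}

\emph{Step 3: The remaining links.} The final set $Z$ has at most $2(b+\sigma)$ points, and cuts $\Theta'$ into $|Z|-1$ segments. A point that is not free lies within $32\eta$ of an end of its segment. Hence, these points are covered by at most $D=128(b+\sigma)$ intervals of length at most $\eta$. We divide the nodes $x$ for which $p(x)$ is not free into at most $D$ classes, according to an interval containing $p(x)$.

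Let $Y$ be the largest value of $\lambda(A,B)$ over disjoint unions of classes $A,B$ such that no link between $A$ and $B$ has a point of $\Pi$ in $(\frac{2\eta}3,\eta]$. This window is independent of the construction so far, and there are at most $3^D$ pairs $(A,B)$. Thus, $\mathbb P(Y>t\mid\F_{2\eta/3})\le3^De^{-t\eta/6}$, and
\begin{align}
\E[Y\mid\F_{2\eta/3}]\le\frac6\eta(D\log3+1)\le\frac{12D}{\eta}. \label{eq_Y}
\end{align}

We claim that $H(32\eta)\le U+4Y$. Fix an admissible $f$, and call a link \emph{long} if $|f(x)-f(y)|>32\eta$. The images of the ends of a long link are more than $28\eta$ apart. Hence, either the link is useful at the end of the scan, or both of its ends belong to classes. Links of the first kind have total rate at most $U$.

For the second kind, give each class the value of $g$ at the midpoint of its interval. This value is within $\frac52\eta$ of $f$ on the whole class. Divide the real line into periods of length $32\eta$ with a uniformly random offset. In each period, give the first $24\eta$ an independent fair sign, and leave the last $8\eta$ blank. Let $A$ and $B$ be the unions of the classes whose values receive a plus sign and a minus sign, respectively.

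The values of $f$ on $A$ and on $B$ differ by at least $8\eta-5\eta>\eta$. By \eqref{eq_point}, no link between them has a point of $\Pi$ in $(0,\eta]$, so $\lambda(A,B)\le Y$. On the other hand, the two class values of a long link differ by more than $27\eta$, so they cannot lie in the same signed interval. Both are signed with probability at least $\frac12$, and then the signs differ with probability $\frac12$. Averaging over the offset and the signs shows that the long links of the second kind have total rate at most $4Y$. This proves the claim.

Finally, \eqref{eq_U} and \eqref{eq_Y} give $\eta^2\E[H(32\eta)]\le(6+48\cdot128)\,\eta\,\E[b+\sigma]$, and \eqref{eq_gain} completes the proof.
\end{Proof}

Summing over the scales gives our first main result.

\begin{theorem}\label{thm1}
There is an absolute constant $C_0\ge1$ such that, for every symmetric network and every $h>0$,
\begin{align}
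\E[\En^*(h)]\le C_0\,n\,w(h).
\end{align}
\end{theorem}

\begin{Proof}
Let $\xi'_{xy}$ be the first point of $\Pi'_{xy}$, and let $\Theta_0$ be a minimum spanning tree of $\N$ under the lengths $\min\{\xi'_{xy},h\}$. Every admissible function extends linearly to a $1$-Lipschitz function on $\Theta_0$, so $\Theta_0$ is a $0$-sketch. Since $\xi'$ has the law of $2\xi$, we have $\E|\Theta_0|\le2nw(h)$.

Fix $\eta_0>0$, put $\eta_j=10^j\eta_0$, and apply Lemma~\ref{lemma4} at the scales $\eta_0,\eta_1,\dots$ in turn. This is possible because $\eta_j\le\eta_{j+1}/3$. The decreases in length telescope, so
\begin{align}
\sum_{j\ge0}\eta_j^2\,\E[H(32\eta_j)]\le12300\,nw(h).
\end{align}
Grouping the links by the size of $|f(x)-f(y)|$ gives
\begin{align}
\En^*(h)\le(32\eta_0)^2\sum_{\{x,y\}}\lambda_{xy}+\sum_{j\ge0}(320\eta_j)^2H(32\eta_j).
\end{align}
Taking expectations and letting $\eta_0\to0$ proves the theorem.
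\end{Proof}

\section{Version Age in a General Symmetric Network}\label{sec5}
In this section, we turn Theorem~\ref{thm1} into a bound on the age. We use the truncated metric $\varrho=\min\{T,n\}$. For a nonempty set $S$ of \emph{centers}, let $\operatorname{cost}(S)=\sum_x\varrho(x,S)$. We assign each node to a nearest center, and call the nodes assigned to one center its \emph{cell}. Each center lies in its own cell.

The first lemma bounds the age by the cost of any set of centers. The argument is familiar from online facility location \cite{meyerson}.

\begin{lemma}\label{lemma5}
Let $S$ be a nonempty set of centers that may depend on $\xi$, but not on $\zeta$. Then, $\bar v\le\E[|S|]+\frac2n\E[\operatorname{cost}(S)]$.
\end{lemma}

\begin{Proof}
Condition on $\xi$, and consider a cell $V$ with center $c$. Let $y\in V$ minimize $\zeta_y$. Then, $y$ is uniform on $V$, and $\zeta_y$ has mean $n/|V|$. For $x\in V$,
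\begin{align}
A_x\le\zeta_y+\min\{T(x,y),\zeta_x-\zeta_y\}.
\end{align}
Given $y$, the difference $\zeta_x-\zeta_y$ has mean at most $n$. Hence, the last minimum has conditional mean at most $\varrho(x,y)\le\varrho(x,c)+\varrho(y,c)$. It follows that $\sum_{x\in V}\E[A_x\mid\xi]\le n+2\sum_{x\in V}\varrho(x,c)$. We now sum over the cells and use Lemma~\ref{lemma1}.
\end{Proof}

We find good centers by starting with all nodes and removing one center at a time, as in the reverse greedy algorithm for $k$-median \cite{cky}. The next lemma shows that some removal is always cheap. It uses disjointly supported test functions, in the spirit of \cite{cgy}.

\begin{lemma}\label{lemma6}
Let $|S|=K\ge2$ and $i=\lceil K/2\rceil$. Then, there is a center $c\in S$ such that
\begin{align}
\operatorname{cost}(S\setminus\{c\})-\operatorname{cost}(S)\le\frac2K\int_0^n\min\left\{n,\frac{8\,\En^*(h)}{\mu_ih^2}\right\}dh. \label{eq_remove}
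\end{align}
\end{lemma}

\begin{Proof}
Let $c(x)$ be the center of $x$, and put $F(x)=\varrho(x,S\setminus\{c(x)\})-\varrho(x,c(x))\in[0,n]$. Removing a center raises the cost by the sum of $F$ over its cell. If $x$ and $y$ share a cell, then $|F(x)-F(y)|\le2\varrho(x,y)$. If they do not, then
\begin{align}
F(x)+F(y)\le\varrho(x,c(y))-\varrho(y,c(y))+\varrho(y,c(x))-\varrho(x,c(x))\le2\varrho(x,y).
\end{align}
Fix $h$, and let $u_c$ equal $\frac12\min\{F,h\}$ on the cell of $c$ and zero elsewhere. By these two inequalities, $\sum_c\pm u_c$ is admissible for every choice of signs. Averaging its energy over independent fair signs gives
\begin{align}
\sum_{c\in S}\En(u_c)\le\En^*(h). \label{eq_cells}
\end{align}

Call a cell \emph{good} if every function $f$ supported on it satisfies $\En(f)\ge\frac{\mu_i}2\|f\|_2^2$. Functions $f_c$ with disjoint supports satisfy $\En(\sum_cf_c)\le2\sum_c\En(f_c)$, since each link meets at most two supports. If $i$ cells were not good, we would obtain an $i$-dimensional space on which $\En(f)<\mu_i\|f\|_2^2$ for all $f\ne0$. This contradicts the Courant--Fischer theorem. Hence, more than $K/2$ cells are good.

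If $x$ lies in a good cell and $F(x)>h$, then $u_{c(x)}(x)=h/2$. By \eqref{eq_cells}, the number of such nodes is at most $\min\{n,8\En^*(h)/(\mu_ih^2)\}$. Integrating over $h$ bounds the sum of $F$ over all good cells. The good cell with the smallest sum satisfies \eqref{eq_remove}.
\end{Proof}

We can now state the general tradeoff. Define
\begin{align}
r_i=\int_0^n\min\left\{1,\frac{w(h)}{\mu_ih^2}\right\}dh\;\le\;2\sqrt{\frac{w(n)}{\mu_i}}. \label{eq_r}
\end{align}
Replacing $w(h)$ by its bound \eqref{eq_w} makes the next result depend on the eigenvalues alone.

\begin{theorem}\label{thm2}
Every symmetric network satisfies
\begin{align}
s\le\bar v\le C\sum_{i=1}^n\min\left\{1,\frac{r_i}{i}\right\}. \label{eq_main}
\end{align}
In particular, $\bar v\le Cn^{1/3}s^{2/3}$.
\end{theorem}

\begin{Proof}
The lower bound is in Lemma~\ref{lemma2}. The sequence $r_i/i$ is non-increasing, and $r_1=n$. Let $k\ge1$ be the number of indices with $r_i\ge i$. If $2k\ge n$, then $\bar v\le n\le2k$ and \eqref{eq_main} holds.

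Otherwise, start from $S=\N$, which has cost zero, and apply Lemma~\ref{lemma6} until $2k$ centers remain. These centers depend on the delays, but the right side of \eqref{eq_remove} does not depend on the centers. By Theorem~\ref{thm1} and Jensen's inequality, its expectation is at most $16C_0nr_{\lceil K/2\rceil}/K$. Lemma~\ref{lemma5} gives
\begin{align}
\bar v\le2k+32C_0\sum_{K=2k+1}^n\frac{r_{\lceil K/2\rceil}}{K}\le2k+48C_0\sum_{i>k}\frac{r_i}{i},
\end{align}
which proves \eqref{eq_main}.

For the last claim, let $j=\lceil2n^{1/3}s^{2/3}\rceil\ge2s$. At most $2s$ indices have $n\mu_i\le1$. Hence, $\sum_{i>j}1/\mu_i\le2ns$. By \eqref{eq_r}, Lemma~\ref{lemma3} and the Cauchy--Schwarz inequality,
\begin{align}
\sum_{i=1}^n\min\left\{1,\frac{r_i}i\right\}\le j+8\sqrt s\,\sqrt{\frac{2ns}{j}}\le11\,n^{1/3}s^{2/3},
\end{align}
as required.
\end{Proof}

We will evaluate sums of this type by the integral bound
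\begin{align}
\sum_{i\ge1}\min\{1,Bi^{-1-\beta}\}\le\left(1+\frac1\beta\right)B^{1/(1+\beta)},\qquad B,\beta>0. \label{eq_sum}
\end{align}

\section{Version Age in a Regular Network}\label{sec6}
For a regular network, the tradeoff takes a simpler form. Let
\begin{align}
\Phi=\sum_{i=1}^n\min\left\{1,\frac1{i\sqrt{\mu_i}}\right\}.
\end{align}

\begin{theorem}\label{thm3}
Every regular network satisfies $\bar v\le C\Phi$, whatever its degree. If the graph is also vertex-transitive and edge-transitive, then $\Phi\le C\bar v\log n$.
\end{theorem}

\begin{Proof}
The first claim follows from Theorem~\ref{thm2}, \eqref{eq_r} and $w(n)\le6$.

For the second claim, we use a standard path comparison; see \cite{dsc}. Let $r=\lceil24\bar v\rceil$. All balls of radius $r$ have the same size $|B_r|$, and \eqref{eq_hop} gives $n/|B_r|\le24\bar v$. Let $M$ be the symmetric stochastic matrix that averages over these balls, so that
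\begin{align}
f^\top(I-M)f=\sum_{\{x,y\}}M_{xy}(f(x)-f(y))^2.
\end{align}
Spread the weight $M_{xy}$ of each pair evenly over its shortest paths. The total load on the $n\Delta/2$ edges is at most $rn/2$. By edge-transitivity, each edge has load at most $r/\Delta$. The Cauchy--Schwarz inequality along each path then gives $f^\top(I-M)f\le r^2\En(f)$.

Hence, the number of indices with $\mu_i\le1/(2r^2)$ is at most the number of eigenvalues of $M$ that are at least $\frac12$. This number is at most $4\operatorname{tr}M^2=4n/|B_r|$. It follows that $\Phi\le96\bar v+\sqrt2\,r(1+\log n)$. Since $\bar v\ge1$, the claim follows.
\end{Proof}

\subsection{Special Cases of the Regular Network}
We now check that $\Phi$ has the correct order for the families of \cite{su}. The upper bounds in the first two cases are due to \cite{su}. The third case, for fixed $d$ and for the unit hypercube, is due to \cite{mm}. Here they all come from the same formula. We use $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$.

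\subsubsection{The $m\times k$ Grid}
Let $m\ge k\ge3$ and $n=mk$. The eigenvalue with integer frequencies $|a|\le\frac m2$ and $|b|\le\frac k2$ is at least $4(a^2/m^2+b^2/k^2)$. Counting frequencies gives $i\le(1+m\sqrt{\mu_i})(1+k\sqrt{\mu_i})$. Hence, $\mu_i^{-1/2}\le C(m/i+\sqrt{n/i})$ for $i\ge2$, and \eqref{eq_sum} gives $\Phi=O(\sqrt m+n^{1/3})$. The matching lower bound is \eqref{eq_hop}, since $|B_r|\le(2r+1)\min\{2r+1,k\}$.

\subsubsection{The Generalized Ring}
Let each node be linked to the $\ell<n/2$ nearest nodes on either side. The eigenvalue with frequency $\omega=2\pi|a|/n\le\pi$ is $1-\frac1\ell\sum_{j=1}^\ell\cos j\omega$. If $\ell\omega\le\pi$, it is at least $\frac{2}{3\pi^2}\ell^2\omega^2$. Otherwise, the cosine sum is at most $\frac{\pi}{2\omega}\le\frac\ell2$, and the eigenvalue is at least $\frac12$. Hence, $\mu_i^{-1/2}\le C(1+n/(\ell i))$ for $i\ge2$, and $\Phi=O(\log n+\sqrt{n/\ell})$. Lemma~\ref{lemma2} matches both terms, since $|B_r|\le2r\ell+1$.

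\subsubsection{Hypercubes of Any Side and Dimension}
Consider the wrapped-around grid with side $m\ge2$ and dimension $d$, so that $n=m^d$. The case $m=2$ is the unit hypercube. Put $y_i=m^2\mu_i/8$. Then, $i$ is at most the number of $a\in\mathbb Z^d$ with $\|a\|_2^2\le dy_i$. Thus, for every $u>0$,
\begin{align}
i^{1/d}\le e^{uy_i}\sum_{t\in\mathbb Z}e^{-ut^2}\le e^{uy_i}\left(1+\min\left\{\sqrt{\frac\pi u},\frac4{u^2}\right\}\right).
\end{align}
Let $i\ge2$ and $z=\frac1d\log i$. If $y_i\ge1$, the choice $u=1/y_i$ gives $e^z\le8\sqrt{y_i}$. If $y_i<1$, the choice $u=y_i^{-1/3}$ gives $z\le5y_i^{2/3}$. In both cases, $\mu_i^{-1/2}\le Cme^{-z}(1+z^{-3/4})$. Comparing the sum with an integral in $z$, we obtain $\Phi\le k+Cmdk^{-1/d}$ for every integer $k\ge1$. Taking $k=\lceil n^{1/(d+1)}\rceil$ gives
\begin{align}
\Phi=O\big(d\,n^{1/(d+1)}\big),
\end{align}
uniformly in $m$ and $d$. For $m=2$, this is $O(\log n)$.

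For the lower bound, put $\alpha=n^{1/(d+1)}\ge\sqrt2$. We have $|B_r|\le e^{ur}(1+2/u)^d$ for all $u>0$. With $r=\lfloor d\alpha/2500\rfloor$ and $u=50/\alpha$, this gives $|B_r|\le(0.8\alpha)^d$. Then, \eqref{eq_hop} gives $\bar v=\Omega(d\alpha)$.

\section{Version Age in a Network of Spectral Dimension $d$}\label{sec7}
In this section, we find how fresh and how stale a network with a given spectral dimension can be. Implied constants may depend on $d$ and on the constants in \eqref{eq_dim}.

Our examples have a common frame. There is a \emph{core} $\mathcal K$ of at least $n/2$ nodes, in which every pair is linked at rate $1/(2|\mathcal K|)$. There are $\lfloor n/4\rfloor$ \emph{leaves}, and the only link of leaf $j$ goes to the core and has rate $\frac14(j/n)^{2/d}$. The remaining nodes form a set $R$ with $|R|\le n/4$. The links between the core and all other nodes form a matching and have rates at most $\frac14$. Every node has total rate at most $1$.

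\begin{lemma}\label{lemma7}
Let $N(t)$ be the number of eigenvalues of the principal submatrix $L_R$ that are at most $t$. If $N(t)=O(nt^{d/2})$ uniformly in $t>0$, then the networks above have spectral dimension $d$.
\end{lemma}

\begin{Proof}
Functions supported on the first $i$ leaves show that $\mu_i\le\frac14(i/n)^{2/d}$ for $i\le n/4$. For larger $i$, we use $\mu_i\le2$. This proves the upper bound in \eqref{eq_dim}.

Suppose that $f$ has mean zero on the core. The core links then contribute $\frac12\sum_{x\in\mathcal K}f(x)^2$ to $\En(f)$. For a matching link of rate $\varepsilon\le\frac14$ from $x\in\mathcal K$ to $y$, we have $\frac14f(x)^2+\varepsilon(f(x)-f(y))^2\ge\frac\varepsilon2f(y)^2$. Therefore,
\begin{align}
\En(f)\ge\frac14\sum_{x\in\mathcal K}f(x)^2+\frac12\,\En(f\mathbf 1_{\N\setminus\mathcal K}).
\end{align}
The form on the right is block diagonal, with blocks for the core, the leaves and $R$. It has at most $n(4t)^{d/2}+n(8t)^{d/2}+N(2t)=O(nt^{d/2})$ eigenvalues that are at most $t$. The span of the first $i$ eigenvectors of $L$ contains an $(i-1)$-dimensional space of functions with mean zero on the core. By the Courant--Fischer theorem, $i-1=O(n\mu_i^{d/2})$, which is the lower bound in \eqref{eq_dim}.
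\end{Proof}

Our last main result gives the two ends of the range. Define
\begin{align}
\theta=\begin{cases}\dfrac{4}{d^2+2d+4},&0<d<2,\\[3mm] \dfrac1{d+1},&d\ge2.\end{cases}
\end{align}

\begin{theorem}\label{thm4}
Every family of symmetric networks of spectral dimension $d$ satisfies
\begin{align}
\bar v&=\Omega(n^{1-d/2})&&\text{and}&\bar v&=O(n^\theta),&&\text{if }d<2,\\
\bar v&=\Omega(\log n)&&\text{and}&\bar v&=O((n\log n)^{1/3}),&&\text{if }d=2,\\
\bar v&=\Omega(\log n)&&\text{and}&\bar v&=O(n^{\theta}),&&\text{if }d>2.
\end{align}
For each $d>0$, there are two families of spectral dimension $d$ in which every node has total gossip rate at most $1$, with the following ages. The first attains the lower bound up to a constant. The second has $\bar v=\Omega(n^\theta)$ if $d\ge2$, and $\bar v=\Omega(n^\theta/\log n)$ if $d<2$.
\end{theorem}

\begin{Proof}
\emph{General bounds.} The total rate of a node is a diagonal entry of $L$, so it is at most $\mu_n\le c_2$. Lemma~\ref{lemma2} gives $\bar v=\Omega(\log n)$. For $d<2$, there are $\Omega(n^{1-d/2})$ indices with $n\mu_i=O(1)$, so $\bar v\ge s=\Omega(n^{1-d/2})$.

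By \eqref{eq_w}, $w(h)=O(\int_0^1\min\{h,t^{-2/d}\}\,dt)$. Thus, $w(n)=O(1)$ for $d>2$, and $w(n)=O(\log n)$ for $d=2$. In these cases, \eqref{eq_r} gives $r_i=O(\sqrt{w(n)}\,(n/i)^{1/d})$ for $i\ge2$. For $d<2$, we have $w(h)=O(h^{1-d/2})$, and the integral in \eqref{eq_r} gives
\begin{align}
r_i=O\big(\mu_i^{-2/(d+2)}\big)=O\big((n/i)^{4/(d^2+2d)}\big),\qquad i\ge2.
\end{align}
Theorem~\ref{thm2} and \eqref{eq_sum} now give the three upper bounds.

\emph{The fresh family.} Take $R$ empty, so that Lemma~\ref{lemma7} applies. A set of $j\le|\mathcal K|/2$ core nodes has total rate at least $j/4$ to the rest of the core. Hence, the ball of $T$ around a core node covers half of the core in expected time $O(\log n)$. The least $\zeta_y$ in that half has mean at most $4$, so core nodes have age $O(\log n)$. The age of leaf $j$ exceeds that of its neighbor by at most $\min\{n,4(n/j)^{2/d}\}$. Averaging over the nodes gives $O(n^{1-d/2})$ for $d<2$, and $O(\log n)$ for $d\ge2$.

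\emph{The stale family for $d\ge2$.} Let $k=\lfloor n^{1/(d+1)}\rfloor$ and $q=\lfloor n/(4k^2)\rfloor$. The set $R$ consists of $k$ disjoint tubes. Each tube is the Cartesian product of a path on $k$ nodes with link rate $\frac14$ and a clique on $q$ nodes with link rate $\frac1{4q}$. The first layer of each tube is matched to the core at rate $\frac14$.

The eigenvalues of the block of $L_R$ for one tube are
\begin{align}
\sin^2\frac{(2j-1)\pi}{4k+2}\ge\left(\frac j{3k}\right)^2,\qquad1\le j\le k,
\end{align}
together with values that are at least $\frac14$. For $t<\frac14$, it follows that
\begin{align}
N(t)\le k\lfloor3k\sqrt t\rfloor\le k(3k\sqrt t)^d\le3^dnt^{d/2}.
\end{align}
For larger $t$, we use $N(t)\le n$. Hence, Lemma~\ref{lemma7} applies.

If $x$ lies beyond layer $r=\lfloor k/2\rfloor$ of a tube, then $B_r(x)$ is contained in that tube and has at most $n/(4k)$ nodes. By \eqref{eq_hop}, $v_x\ge k/48$. There are $\Omega(n)$ such nodes, so $\bar v=\Omega(n^\theta)$.

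\emph{The stale family for $d<2$.} Let
\begin{align}
J=\lceil\log n\rceil,\qquad k=\left\lfloor\frac{n^\theta}J\right\rfloor,\qquad m=\left\lfloor\frac n{8k}\right\rfloor,\qquad q=\left\lceil n\left(\frac kn\right)^{2/d}\right\rceil.
\end{align}
The exponent $\theta$ satisfies $\frac2d(1-\theta)=\theta(1+\frac d2)<1$. Hence, $q\to\infty$, and for large $n$,
\begin{align}
k\le n(q/n)^{d/2},\qquad kqJ\le2n^{1-\theta d/2},\qquad qJ\le m. \label{eq_param}
\end{align}
The set $R$ consists of $k$ hubs and their paths. Each hub is a clique of $m$ nodes with link rate $\frac1{2m}$. It is joined to the core by $q$ vertex-disjoint paths, each made of $J$ links of rate $J/k$. A hub and the inner nodes of its paths number at most $2m$, so $|R|\le n/4$.

Let $f$ be supported on one hub and the inner nodes of its paths, and let $\bar f$ be its mean on the hub. Since $f$ vanishes on the core, the Cauchy--Schwarz inequality bounds $f(x)^2$ at each node of a path by $k$ times the energy of that path. The energy of the hub links is $\frac12\sum_{\rm hub}(f-\bar f)^2$. Comparing $\bar f$ with the values at the $q$ hub ends of the paths gives $q\bar f^2\le4k\,\En(f)$. These three facts, with $km\le n/8$ and $kJ\le n^\theta$, give
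\begin{align}
3\,\En(f)\ge\frac{2q}n\,m\bar f^2+n^{-\theta}\sum_{\rm inner}f^2+\frac12\sum_{\rm hub}(f-\bar f)^2.
\end{align}
The form on the right has the eigenvalue $2q/n$ once, the eigenvalue $n^{-\theta}$ fewer than $qJ$ times, and the eigenvalue $\frac12$ otherwise. Summing over the hubs,
\begin{align}
N(t)\le k\,\mathbf 1\{3t\ge2q/n\}+kqJ\,\mathbf 1\{3t\ge n^{-\theta}\}+n\,\mathbf 1\{3t\ge\tfrac12\}.
\end{align}
By \eqref{eq_param}, this is $O(nt^{d/2})$, so Lemma~\ref{lemma7} applies.

Finally, let $x$ be a hub node and $t=e^{-3}k$. Some node $y$ of its hub or paths has $\zeta_y\le t$ with probability at most $2mt/n\le\frac14$. A given path has total delay at most $t$ with probability at most $(tJ/k)^J/J!\le e^{-2J}\le n^{-2}$, and there are at most $n$ paths. Hence, $A_x>t$ with probability at least $\frac12$. There are $km=\Omega(n)$ hub nodes, so $\bar v=\Omega(n^\theta/\log n)$.
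\end{Proof}

\section{Discussion and Remarks}\label{sec8}

\subsection{Remarks on the Tradeoff}

\begin{remark}
Let $G$ and $G'$ be symmetric networks on $n$ nodes with $\mu_i(G)\ge\mu_i(G')/K$ for all $i$, where $K\ge1$. Then, $s(G)\le Ks(G')$, and \eqref{eq_intro} gives
\begin{align}
\bar v(G)\le CK^{2/3}n^{1/3}\,\bar v(G')^{2/3}\le CK^{2/3}n^{1/3}\,\bar v(G').
\end{align}
Thus, eigenvalues known up to constant factors determine the age within a factor $O(n^{1/3})$. The exponent cannot be lowered. For $d=2$, the two families of Theorem~\ref{thm4} have the same eigenvalues up to constant factors, and their ages differ by a factor $\Omega(n^{1/3}/\log n)$.
\end{remark}

\begin{remark}
For an integer $d\ge3$, the $d$-dimensional grid has the largest order of age among all symmetric networks of spectral dimension $d$. This is false for the ring, whose age $n^{1/2}$ is at the bottom of a range that extends to $n^{4/7}$ up to a logarithmic factor. In the stale family, many slow paths in parallel give a hub a large conductance, although none of them delivers an update quickly. This cannot raise the exponent in a regular network. There, Theorem~\ref{thm3} and \eqref{eq_sum} give $O(n^{1/(d+1)})$ for every $d>0$, using only the lower bound in \eqref{eq_dim}.
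\end{remark}

\subsection{Remarks on the Energy Bound}

\begin{remark}
Consider a connected symmetric network, and let $W$ be the expected weight of its minimum spanning tree under the delays $\xi$. Letting $h\to\infty$ in Theorem~\ref{thm1} gives $\E[\En(T(x,\cdot))]\le C_0W$. Every $f$ satisfies $(f(x)-f(y))^2\le R_{\rm eff}(x,y)\En(f)$, where $R_{\rm eff}$ is the effective resistance. Hence,
\begin{align}
\E[T(x,y)^2]\le C_0\,W\,R_{\rm eff}(x,y),
\end{align}
which complements the lower bound $\E[T(x,y)]\ge R_{\rm eff}(x,y)$ of \cite{lpp}.
\end{remark}

\subsection{Remarks on the Scope}

\begin{remark}
Symmetry of the rates is used throughout, so the results do not cover push gossip with degree-dependent rates on irregular graphs. The upper bounds concern the average over the nodes, and an exceptional node can be much staler. The absolute constants are large, and we have not optimized them. For $d\le2$, a logarithmic gap remains at the upper end of Theorem~\ref{thm4}. We do not claim that \eqref{eq_main} is the best spectral bound for spectra that do not follow a power law.
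\end{remark}

\section{Conclusion}\label{sec9}
We bounded the average version age of every symmetric gossip network in terms of its Laplacian eigenvalues, with no restriction on degrees or link rates. For regular graphs, one spectral sum recovers the orders that were previously derived one topology at a time. For power-law spectra, we found the exponents of both the least and the greatest age, and showed that the grid law $n^{1/(d+1)}$ is a universal upper bound above dimension two and fails below it. The proofs rest on the fact that a minimum spanning tree controls the energy of every Lipschitz function of the gossip distance. Finding a counterpart of this fact for asymmetric rates remains open.

\begin{thebibliography}{99}

\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE INFOCOM}, 2012.

\bibitem{yates} R.~D. Yates. The age of gossip in networks. In \emph{IEEE ISIT}, 2021. arXiv:2102.02893.

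\bibitem{buyukates} B.~Buyukates, M.~Bastopcu, and S.~Ulukus. Version age of information in clustered gossip networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 3(1), 2022.

\bibitem{su} A.~Srivastava and S.~Ulukus. Network connectivity--information freshness tradeoff in information dissemination over networks. arXiv:2405.19310, 2024.

\bibitem{maranzatto} T.~J. Maranzatto. Age of gossip in random and bipartite networks. arXiv:2401.11580, 2024.

\bibitem{mm} T.~J. Maranzatto and M.~Michelen. Age of gossip from connective properties via first passage percolation. arXiv:2409.12710, 2024.

\bibitem{boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem{chierichetti} F.~Chierichetti, G.~Giakkoupis, S.~Lattanzi, and A.~Panconesi. Rumor spreading and conductance. \emph{Journal of the ACM}, 65(4), 2018.

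\bibitem{alon} N.~Alon and V.~D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{Journal of Combinatorial Theory, Series B}, 38(1), 1985.

\bibitem{cgy} F.~R.~K. Chung, A.~Grigor'yan, and S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. \emph{Advances in Mathematics}, 117(2), 1996.

\bibitem{lpp} R.~Lyons, R.~Pemantle, and Y.~Peres. Resistance bounds for first-passage percolation and maximum flow. \emph{Journal of Combinatorial Theory, Series A}, 86(1), 1999.

\bibitem{cd} S.~Chatterjee and P.~S. Dey. Multiple phase transitions in long-range first-passage percolation on square lattices. \emph{Communications on Pure and Applied Mathematics}, 69(2), 2016. arXiv:1309.5757.

\bibitem{bfm} A.~Beveridge, A.~Frieze, and C.~McDiarmid. Random minimum length spanning trees in regular graphs. \emph{Combinatorica}, 18(3), 1998.

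\bibitem{cw} S.~Chechik and C.~Wulff-Nilsen. Near-optimal light spanners. \emph{ACM Transactions on Algorithms}, 14(3), 2018.

\bibitem{epw} S.~N. Evans, J.~Pitman, and A.~Winter. Rayleigh processes, real trees, and root growth with re-grafting. \emph{Probability Theory and Related Fields}, 134(1), 2006.

\bibitem{meyerson} A.~Meyerson. Online facility location. In \emph{IEEE FOCS}, 2001.

\bibitem{cky} M.~Chrobak, C.~Kenyon, and N.~Young. The reverse greedy algorithm for the metric $k$-median problem. \emph{Information Processing Letters}, 97(2), 2006.

\bibitem{dsc} P.~Diaconis and L.~Saloff-Coste. Nash inequalities for finite Markov chains. \emph{Journal of Theoretical Probability}, 9(2), 1996.

\end{thebibliography}

\end{document}
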